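\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{On the optimal tradeoff of average service cost rate and average delay\\ for the M/G/1 queue with known job sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the tradeoff between average service cost rate and average delay for a preemptive M/G/1 queue in which job sizes are known on arrival, and both the speed of the server and the order of service are controlled.
Suppose that the average cost rate may exceed the minimum needed for stability by $V$.
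We determine the minimum average delay over all non-anticipating policies up to an absolute constant factor.
The result holds for every size distribution with finite mean, every continuous, convex, non-decreasing cost on a bounded interval of speeds, and every $V>0$.
The minimum average number of jobs has two terms: the mean of a shortest-remaining-processing-time queue at an explicit constant speed, and the value of an integer covering problem.
The first term alone gives the optimum, up to a constant factor, when future arrivals are known.
As $V\downarrow0$, the laws $1/V$, $1/\sqrt V$ and $\log(1/V)$ of the state dependent M/M/1 queue persist for bounded sizes.
For known exponential sizes they become $1/(V\log(1/V))$, $1/(\sqrt V\log(1/V))$ and $\log\log(1/V)$.
For Pareto or lognormal sizes, if the load lies inside a linear piece of the cost that does not extend to speed zero, the minimum average number of jobs is $\log^*(1/V)+\mathcal O(1)$.
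\end{abstract}

\section{Introduction}

We consider a server that pays a cost at rate $c(s)$ while it works at speed $s$, where $c$ is convex.
Jobs arrive as a Poisson process, and units are chosen so that work arrives at rate one.
By Jensen's inequality, a stable system has average cost rate at least $c(1)$.
The problem is to
\begin{equation}\label{eq:problem}
\text{minimize }\ \Qb\qquad\text{such that}\qquad \Cb\le c(1)+V,
\end{equation}
where $\Qb$ is the average number of jobs and $\Cb$ is the average cost rate.
We call the optimal value $Q^*(V)$.
Dividing by the arrival rate gives the average delay.

Vineeth and Mukherji \cite{vm} analysed this problem for the state dependent M/M/1 queue and found that the answer depends on the shape of $c$ near the load.
The delay grows as $1/V$ at a corner, roughly as $1/\sqrt V$ at a point of positive curvature, and as $\log(1/V)$ inside a linear piece other than the first.
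In that model all jobs look alike to the controller.
A transmitter that knows the lengths of its files, or a processor that knows the sizes of its tasks, has a further choice.
It must hold a backlog in order to smooth its speed, but it can decide which jobs make up that backlog.
The state is then a list of remaining sizes, and birth-death methods no longer apply.
In this paper we solve this version of \eqref{eq:problem} up to an absolute constant factor.

As an example, take the cost used in \cite{vm}, which interpolates $s^2$ linearly between the speeds $0,0.2,0.4,0.5,0.6,0.8,1$, and take load $0.39$ before normalization.
The M/M/1 model gives order $\log(1/V)$.
If the same exponential sizes are visible to the controller, we find order $\log\log(1/V)$.
For Pareto sizes we find $\log^*(1/V)+\mathcal O(1)$.
The last law has a simple explanation.
To avoid costly idling the system must hold about $\log(1/V)$ units of work, and one large job can supply this.
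Such jobs are rare, so this job must be shielded from service by about $\log\log(1/V)$ units of other work.
That work can be held in a second job, which must be shielded in turn, and so on.

\subsection{Related work}

The square root law for cost and delay is due to Berry and Gallager \cite{bg}.
Neely \cite{neely} extended it to several users and obtained logarithmic delay for piecewise linear costs.
The classification in \cite{vm} is for monotone policies, and its bounds for strictly convex costs differ by a logarithmic factor.
For the M/M/1 queue with controlled arrivals, Qu and Varma \cite{qv} recently obtained matching orders, following Kim and Randhawa \cite{kr}.
In these models the backlog of each queue is a single number, so the choice of which jobs to hold does not arise.

Job sizes do appear in work on speed scaling.
The shortest remaining processing time (SRPT) rule, with a speed based on the number of jobs, is constant-competitive for the \emph{sum} of energy and delay \cite{bcp,alw}.
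Stochastic models with this objective are treated in \cite{wat} for processor sharing and in \cite{khanna} for networks.
A constant factor guarantee for the sum allows an error comparable to the whole cost $c(1)$, so it does not control \eqref{eq:problem} when $V$ is small.
At constant speed, the mean delay of SRPT is known exactly \cite{sm}, and its heavy traffic growth was found in \cite{bansal,bgam,lwz}.
We are not aware of an earlier determination of the order of \eqref{eq:problem} with both speed control and size-based scheduling.

We use several known tools.
These are the pathwise optimality of SRPT \cite{schrage}, the integral identity relating the number of jobs to truncated workloads \cite{sgh}, and one-sided maximal inequalities.
Our removal sets are a time-reversed form of the late jobs problem of Moore \cite{moore}.
Slowing the server below a backlog threshold is the device of \cite{bg,neely}, and gradual slowing is used in \cite{qv}.

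\subsection{Overview and contributions}

Section \ref{sec:model} describes the model and the mean $m(\delta)$ of the SRPT queue at constant speed $1+\delta$.
Section \ref{sec:form} defines a speed margin $\theta$ and a reserve number $R$ from the data of the problem.
Section \ref{sec:main} gives the main result, Theorem \ref{thm:main}:
\[
Q^*(V)\asymp m(\theta)+R,
\]
with constants that do not depend on the size distribution, the cost, or $V$.
Section \ref{sec:asym} derives the laws for $V\downarrow0$.
For locally linear costs and a class of heavy tailed sizes, Theorem \ref{thm:sharp} determines $Q^*(V)$ up to an additive constant.
Section \ref{sec:disc} treats a controller that knows the future, and Section \ref{sec:sum} summarizes.
The proofs are in the appendix.

\subsection{Notation and conventions}

We write $f\asymp g$ if $f/C\le g\le Cf$.
The constant $C$ may change from line to line.
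It is absolute, except in statements about $V\downarrow0$ and their proofs, where it may depend on the cost and the size distribution.
Logarithms are natural unless a base is shown.
The number of times that $\log$ must be applied to bring $w$ down to at most one is $\log^*w$.

\section{System model}\label{sec:model}

The system starts empty.
We make the following assumptions.
\begin{description}
\item[S1:] Jobs arrive as a Poisson process of rate $\lambda$. Their sizes are independent copies of $S>0$, with $\lambda\E S=1$. A size is revealed on arrival, and service may be interrupted and resumed at no cost.
\item[C1:] The cost $c$ is continuous, convex and non-decreasing on $[0,s_{\max}]$, where $1<s_{\max}<\infty$.
\end{description}
A policy assigns service rates to the jobs present.
It may use the whole past and independent randomization.
The total rate is $s(t)\le s_{\max}$, and the number of jobs is $Q(t)$.
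We set
\[
\Qb=\limsup_{T\to\infty}\frac1T\E\int_0^TQ(t)\,dt,\qquad
\Cb=\limsup_{T\to\infty}\frac1T\E\int_0^Tc(s(t))\,dt .
\]

It is convenient to label jobs by the load that lies above them.
For $0<f<1$ define
\[
\bar\rho(r)=\lambda\E[S;S>r],\qquad x(f)=\inf\{r:\bar\rho(r)\le f\},\qquad v(f)=\int_f^1x(f')\,df' .
\]
After breaking ties at random, we may give each job a \emph{rank} $f$, so that its size is $x(f)$ and ranks arrive with intensity $df/x(f)$.
Large jobs have small ranks.
The jobs with ranks in an interval bring a load equal to the length of that interval.

Fix a speed function and a time $t$.
A \emph{window} is an interval $(t-u,t]$ with $0\le u\le t$.
A set of jobs is a \emph{removal set} if, in every window, the other jobs arriving in the window have total size at most the integral of the speed over the window.

\begin{lemma}\label{lem:removal}
Under any schedule that does not exceed the given speed, the jobs present at time $t$ form a removal set.
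Under SRPT at that speed, $Q(t)$ is the smallest cardinality of a removal set.
\end{lemma}

The stationary mean number of jobs under SRPT at constant speed $1+\delta$ is
\begin{equation}\label{eq:m}
m(\delta)=\int_0^\infty\frac{\lambda\E[\min(S,r)^2]}{2r^2\,(\delta+\bar\rho(r))}\,dr .
\end{equation}
This is the formula of \cite{sm} in the form given by the identity of \cite{sgh}.
If $W(r)$ is the work in jobs of remaining size at most $r$, then $Q=\int W(r)r^{-2}dr$, and the integrand in \eqref{eq:m} is $\E W(r)/r^2$.
The formula holds for any load, with $\delta$ equal to the speed minus the load.

\begin{lemma}\label{lem:m}
Let $\delta,\delta'>0$.
\begin{enumerate}
\item[(a)] We have $1/(1+\delta)\le m(\delta)\le1/\delta$. Also $m$ is non-increasing and $\delta m(\delta)$ is non-decreasing.
\item[(b)] For $0<f<1$, $v(f)\le2(f+\delta)m(\delta)x(f)$.
\item[(c)] For $0\le f<1$, feed an SRPT queue of speed $1-f+\delta'$ with the jobs of rank above $f$. Its number of jobs increases in distribution with time to a limit $N$, and
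\[
\E N\le\max\Big(1,\frac{f+\delta}{\delta'}\Big)m(\delta),\qquad \E N^2\le2(\E N)^2+\E N .
\]
\end{enumerate}
\end{lemma}
Both lemmas are proved in Appendix \ref{app:srpt}.

\section{Problem formulation}\label{sec:form}

Fix $V>0$.
A policy is \emph{feasible} if $\Cb\le c(1)+V$ and $\Qb<\infty$, and $Q^*(V)$ is the infimum of $\Qb$ over feasible policies.
We now define the quantities that determine it.

\begin{definition}[Speed margin]
For $0<\delta\le s_{\max}-1$, consider the distribution with mean one on the two speeds $(1-\delta)^+$ and $1+\delta$.
The margin $\theta$ is the largest $\delta$ for which its mean cost is at most $c(1)+V$.
\end{definition}

Suppose that $\theta<1$.
Slowdowns larger than $\theta$ are affordable only if they are rare.
To measure this, put
\[
\Lambda(y)=c(1-y)-c(1)+py,\qquad\text{with $p$ chosen so that }\Lambda(\theta)=V .
\]
For $k\ge0$, let $\theta_k$ be the largest $y\in[\theta,1]$ with $\Lambda(y)/y\le2^kV/\theta$.
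Next define
\[
\chi(w)=1-\frac{1-e^{-w}}{w},\qquad
\phi(\gamma)=\int_0^1\chi(\gamma x(f))\,df=1-\frac{\lambda\E[1-e^{-\gamma S}]}{\gamma}.
\]
The function $\phi$ is concave and increases from $0$ to $1$.
Let $b(y)=1/\phi^{-1}(y)$, with $b(1)=0$.
At speed $1-y$, the probability that the backlog ever falls by $w$ is $e^{-w/b(y)}$.
Finally set
\[
b_k=b(\theta_k),\qquad B_k=b_0+\dots+b_k,\qquad x_k=x(2^{-k-1}\theta),\qquad a=\max(b(\theta),x_0).
\]
The sequence $b_k$ is non-increasing and eventually zero, so $B_\infty=\lim B_k$ is finite.

\begin{definition}[Reserve number]
A reserve is a finite multiset of positive numbers in which, for every $k\ge0$, the elements not exceeding $x_k$ have sum at least $B_k$.
The smallest cardinality of a reserve is $R$.
If $\theta\ge1$ we put $R=0$.
\end{definition}

List a multiset in increasing order.
It is a reserve exactly when each partial sum $w<B_\infty$ is followed by an element of size at most $x_{k(w)}$, where $k(w)=\min\{k:B_k>w\}$.
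Since $x_{k(w)}$ is non-decreasing in $w$, $R$ is the number of steps in which the recursion
\begin{equation}\label{eq:greedy}
w\mapsto w+x_{k(w)}
\end{equation}
takes $0$ to at least $B_\infty$.

\begin{lemma}\label{lem:basic}
Let $\theta<1$.
\begin{enumerate}
\item[(a)] For $|y|\le\theta$, $|\Lambda(y)|\le V|y|/\theta$. On the rest of its domain, $\Lambda(y)\ge V|y|/\theta$.
\item[(b)] For $\gamma\ge1/b(\theta)$, $\ \phi(\gamma)-\phi(\gamma/2)\ge\phi(\gamma)/(2(2+\gamma x_0))$.
\item[(c)] We have $b(\theta)\le v(\theta/2)/\theta$ and $a\le3m(\theta)x_0$.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:basic}.

\section{Analysis for general costs and job sizes}\label{sec:main}

\subsection{Lower bounds}

For a feasible policy, choose $T_n\to\infty$ with $\E Q(T_n)$ bounded.
For a bounded process $\xi$, let $\av\xi$ be the limit of $T_n^{-1}\E\int_0^{T_n}\xi(t)\,dt$ along a fixed free ultrafilter.
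For a time-dependent event $\mathcal E$ we write $\av{\xi;\mathcal E}=\av{\xi1_{\mathcal E}}$ and $\av{\mathcal E}=\av{1_{\mathcal E}}$.
Let $y(t)=1-s(t)$.
The cost constraint enters only through the next lemma.

\begin{lemma}\label{lem:speed}
Every feasible policy has $\Qb\ge1/(1+\max(1,\theta))$.
If $\theta<1$, then
\[
\av{(s-1)^+}\le2\theta,\qquad \av{y;\,y>\theta_k}\le2^{1-k}\theta\quad(k\ge0).
\]
\end{lemma}

\begin{lemma}\label{lem:lb1}
Every feasible policy has $\Qb\ge m(\theta)/48^2$.
\end{lemma}
The proofs are in Appendices \ref{app:speed} and \ref{app:lb1}.
They remain valid for policies that know all arrivals in advance.
The next bound does use that the future is unknown.
Let $W_k(t)$ be the remaining work of the jobs with rank above $2^{-k-1}\theta$.
These jobs have original size at most $x_k$.

\begin{lemma}\label{lem:lb2}
Let $\theta<1$.
For every feasible policy and every integer $i\ge0$,
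\begin{equation}\label{eq:allk}
\av{B_k\le32W_k+4(i+16)a\ \text{ for all }k\ge0}\ge1-2^{-i}.
\end{equation}
Consequently $R\le64\Qb+206\,m(\theta)$.
\end{lemma}
The proof is in Appendix \ref{app:lb2}.

\medskip\noindent\textbf{Observations regarding the reserve:}
Jobs larger than $x_k$ supply work at rate at most $2^{-k-1}\theta$.
The server can therefore fall back on them only rarely, and smaller jobs must hold work of order $B_k$ to protect them.
It matters that \eqref{eq:allk} holds for all $k$ at the same time.
Bounding each $\E W_k$ separately and integrating over sizes would allow fractions of jobs.
In the Pareto example of the introduction that gives only a constant lower bound.

\subsection{Upper bound}\label{sec:policy}

Let $\theta<1$ and $\eps=\theta/256$.
Call a job \emph{small} if its rank exceeds $\eps$.
Put
\[
v=v(\eps),\qquad A=\max(x(\eps),v/\eps),\qquad \phi_0(\gamma)=\eps+\int_\eps^1\chi(\gamma x(f))\,df .
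\]
Our policy schedules by SRPT and computes its speed from two kinds of simulated systems.

\paragraph{A counter for small jobs.}
Let $\beta_0=A$, $\beta_j=\max(2b_j,\beta_{j-1}/2)$, and $z_j=64\sum_{i<j}\beta_i$.
Let $\beta(z)=A$ for $z\le0$, and let $\beta$ interpolate linearly between the values $\beta(z_j)=\beta_j$.
A counter $Z$ starts at zero and drops by the size of each small arrival.
Between these arrivals it rises at rate $\sigma(Z)$, where
\[
\sigma(z)=\begin{cases}1-\eps+v/A,&z<0,\\ 1-\phi_0(1/\beta(z)),&0\le z<z_\infty.\end{cases}
\]
Thus $Z$ records a shortage of work, and the speed falls as the shortage grows.

\paragraph{Tiers for the other jobs.}
Choose indices $0=k_1<\dots<k_L<k_{L+1}=\infty$.
Tier $l$ consists of the ranks in $I_l=(2^{-k_{l+1}}\eps,2^{-k_l}\eps]$.
Its load is $\rho_l=|I_l|$.
Define
\[
\mu_l(r)=\int_{I_l}\min(1,r/x(f))\,df .
\]
The simulated system for tier $l$ holds one distinguished job, the \emph{keeper}.
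A keeper with remaining size $r$ is processed at rate $\mu_l(r)/20$.
When a job of the tier arrives, it is compared with the keeper, and the one with more remaining work becomes the keeper.
The other joins a preemptive last-come first-served queue of speed $2\rho_l$.
Initially this queue is empty, and the keeper is a fictitious job whose size has distribution function $(\mu_l(r)/\rho_l)^{20}$.
Let $g_l(t)\le3\rho_l$ be the total processing rate of this system.
The purpose of the keeper is to turn rare large arrivals into a speed that is seldom far below $\rho_l$.

\medskip
Whenever it has work, the real server runs at speed
\begin{equation}\label{eq:speed}
\hat s(t)=\sigma(Z(t))+\sum_{l=1}^Lg_l(t).
\end{equation}

\begin{lemma}\label{lem:ub}
For every choice of tiers this policy has $\Cb\le c(1)+V$.
The tiers can be chosen so that $\E Q(t)\le C(m(\theta)+R)$ for all $t$.
\end{lemma}
The proof is in Appendix \ref{app:ub}.

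\subsection{Behaviour of the tradeoff curve}

If $\theta\ge1$, SRPT at speed $1+\theta$ is feasible and has $\Qb=m(\theta)$.
Together with Lemmas \ref{lem:lb1}, \ref{lem:lb2} and \ref{lem:ub}, this gives our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under S1 and C1 and for every $V>0$,
\[
\frac{m(\theta)+R}{C}\ \le\ Q^*(V)\ \le\ C\,\big(m(\theta)+R\big).
\]
\end{theorem}

\section{Analysis of the regime $V\downarrow0$}\label{sec:asym}

We now fix the cost and the size distribution, and write $\ell=\log(1/V)$.
If $c$ is affine on $[0,s]$ for some $s>1$, then $Q^*(V)\le m(s-1)$ stays bounded.
The other cases of \cite{vm} correspond to the following.
\begin{description}
\item[CORNER:] $c$ is not differentiable at $1$.
\item[CURVED:] $c''(1)$ exists and is positive.
\item[FLAT:] $c$ is affine in a neighbourhood of $1$, but is not affine on $[0,1]$.
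\end{description}

\begin{proposition}\label{prop:cc}
For small $V$, $Q^*(V)\asymp m(V)$ for CORNER and $Q^*(V)\asymp m(\sqrt V)$ for CURVED.
The constants depend on $c$ only.
\end{proposition}

\begin{proposition}\label{prop:flat}
For FLAT and every size distribution, $Q^*(V)\asymp R\to\infty$.
The order is $\ell$ if $S$ is bounded.
If $\Pr\{S>r\}=e^{-r^\kappa}$, the order is $\ell^{1-1/\kappa}$ for $\kappa>1$ and $\log\ell$ for $\kappa=1$.
\end{proposition}
The proofs are in Appendix \ref{app:cases}.

For heavier tails we can count the jobs to within a constant.
Let $H(r)=-\log\Pr\{S>r\}$ and assume:
\begin{description}
\item[S2:] $H$ is regularly varying at infinity with index $\kappa\in[0,1)$, and $\E S^{1+\delta}<\infty$ for some $\delta>0$.
\end{description}
Fix $w_*\ge1$ such that $H(w)\le w/2$ for $w\ge w_*$.
Let $H^*(w)$ be the number of times that $H$ must be applied to bring $w$ down to at most $w_*$.

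\begin{theorem}\label{thm:sharp}
For FLAT and under S2,
\[
Q^*(V)=H^*\big(\log(1/V)\big)+\mathcal O(1).
\]
For Pareto sizes with finite mean, and for lognormal sizes, this is $\log^*(1/V)+\mathcal O(1)$.
For Weibull sizes with shape $\kappa<1$, it is $\log\log\log(1/V)/\log(1/\kappa)+\mathcal O(1)$.
\end{theorem}
The proof is in Appendix \ref{app:sharp}.

\section{Discussion}\label{sec:disc}

\subsection{Tradeoff when future arrivals are known}

Let $Q^*_F(V)$ be the optimal value of \eqref{eq:problem} when the policy may depend on all arrival times and sizes, past and future.

\begin{proposition}\label{prop:future}
Under S1 and C1, $Q^*_F(V)\asymp m(\theta)$ for every $V>0$, with absolute constants.
\end{proposition}
The proof is in Appendix \ref{app:future}.
Knowledge of the future therefore improves the delay by a factor of order $1+R/m(\theta)$.
As $V\downarrow0$, this factor is bounded for CORNER and CURVED, and unbounded for FLAT.

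\subsection{Scope of the results}

The absolute constants are large, and we have not tried to improve them.
A leading constant is identified only in Theorem \ref{thm:sharp}.
Our policy uses the arrival rate and the size distribution.
We do not treat unknown job sizes, or the control of arrivals that is also studied in \cite{vm}.

\section{Summary and Conclusions}\label{sec:sum}

For the M/G/1 queue with known sizes, Theorem \ref{thm:main} reduces the joint control of speed and order of service, up to a constant factor, to the integral \eqref{eq:m} and the recursion \eqref{eq:greedy}.
Table \ref{tab} lists the resulting laws.
The orders of $m(\delta)$ in its middle column are the known heavy traffic orders for SRPT \cite{bansal,bgam,lwz}.
Proposition \ref{prop:cc} shows that they also give the optimum under speed control.
The last column comes from the reserve, which has no counterpart at constant speed.

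\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Job sizes}&\textbf{CORNER ($\delta=V$), CURVED ($\delta=\sqrt V$)}&\textbf{FLAT ($\ell=\log(1/V)$)}\\ \hline
Bounded&$1/\delta$&$\ell$\\
Weibull, $\kappa>1$&$1/(\delta\log^{1/\kappa}(1/\delta))$&$\ell^{1-1/\kappa}$\\
Exponential&$1/(\delta\log(1/\delta))$&$\log\ell$\\
Weibull, $\kappa<1$&$1/(\delta\log^{1/\kappa}(1/\delta))$&$\log\log\ell$\\
Pareto, $\alpha>2$&$\delta^{-(\alpha-2)/(\alpha-1)}$&$\log^*\ell$\\
Pareto, $\alpha=2$&$\log^2(1/\delta)$&$\log^*\ell$\\
Pareto, $1<\alpha<2$&$\log(1/\delta)$&$\log^*\ell$\\ \hline
\end{tabular}
\caption{Exact order of the minimum average delay as $V\downarrow0$. Here $\alpha$ is the tail index.}\label{tab}
\end{table}

\appendix
\section{Proofs}

\subsection{Proofs of Lemmas \ref{lem:removal} and \ref{lem:m}}\label{app:srpt}

A job that arrives in a window and has left by time $t$ was served entirely inside that window.
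This proves the first part of Lemma \ref{lem:removal}.
Conversely, given a removal set, serve only the other jobs, without idling.
Their workload at $t$ is the supremum over windows of arriving work minus capacity, which is zero.
SRPT minimizes $Q(t)$ among all schedules for a given arrival sequence \cite{schrage}.
This applies to a varying speed once time is measured by cumulative capacity, and the second part follows.

For Lemma \ref{lem:m}(a), use $0\le\bar\rho\le1$ and $\int_0^\infty\min(S,r)^2/(2r^2)\,dr=S$.
For (b), restrict \eqref{eq:m} to $r\ge x(f)$, where the numerator is at least $v(f)$ and $\bar\rho(r)\le f$.
For the mean in (c), apply \eqref{eq:m} to the reduced stream.
Its numerator is smaller and its tail load is $(\bar\rho-f)^+$, while $\delta+\bar\rho\le\delta+f+(\bar\rho-f)^+$.

For the rest of (c), look backwards from a fixed time.
Let $N(u)$ be the smallest cardinality of a removal set when only jobs of age at most $u$ exist.
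By Lemma \ref{lem:removal} it has the law of the queue at time $u$.
It is non-decreasing in $u$, with unit jumps and limit $N$.
Let $\zeta$ be the first age at which it equals $i$.
This is a stopping time for the reversed arrivals.
A removal set for ages up to $\zeta$, together with one for the older jobs viewed from age $\zeta$, is a removal set for all jobs.
Hence $\Pr\{N\ge i+j\}\le\Pr\{N\ge i\}\Pr\{N\ge j\}$.
Summing over $i,j\ge1$ gives $\E[N(N-1)]/2\le(\E N)^2$. \done

\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}

The function $\Lambda$ is convex, with $\Lambda(0)=0$, $\Lambda(\theta)=V$ and $\Lambda(-\theta)\le V$.
By maximality of $\theta$, either $\Lambda(-\theta)=V$ or $-\theta$ is the end of the domain.
Convexity, including the inequality $\Lambda(y)\ge-\Lambda(-y)$, now gives (a).

Since $\chi(w)=\int_0^1(1-e^{-wu})\,du$, we have $\chi(w)\le1-e^{-w/2}\le\min(1,w/2)$.
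Also
\begin{equation}\label{eq:chi}
\chi(w)-\chi(w/2)=\frac{(1-e^{-w/2})^2}{w}\ge\frac{\chi(w)}{2+w}.
\end{equation}
If $\phi(\gamma)\ge\theta$, the ranks above $\theta/2$ contribute at least half of $\phi(\gamma)$, and their sizes are at most $x_0$.
Integrating \eqref{eq:chi} over these ranks gives (b).

Finally $\theta=\phi(1/b(\theta))\le\theta/2+v(\theta/2)/(2b(\theta))$.
This gives the first part of (c).
The second follows from Lemma \ref{lem:m}(b) and $m(\theta)\ge1/2$. \done

\subsection{Proof of Lemma \ref{lem:speed}}\label{app:speed}

For each $f$, the expected work present at $T_n$ is at most $x(f)\E Q(T_n)+fT_n$.
It is therefore $o(T_n)$.
So the average service rate given to any interval of ranks equals its length.
In particular $\av s=1$.

Let $q=\av{Q>0}$, so that $1/q\le s_{\max}$.
By Jensen's inequality, $(1-q)c(0)+qc(1/q)\le c(1)+V$.
If $q\le1/2$, the definition of $\theta$ gives $1/q-1\le\theta$.
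Since $\Qb\ge q$, the first claim follows.

Let $\theta<1$.
As $\av y=0$, we have $\av{\Lambda(y)}\le V$.
Lemma \ref{lem:basic}(a) gives $\av{\Lambda(y);|y|>\theta}\le2V$, and hence $2\av{(s-1)^+}=\av{|y|}\le3\theta$.
For $y>\theta_k$ we have $y\le2^{-k}\theta\Lambda(y)/V$, which gives the last claim. \done

\subsection{Proof of Lemma \ref{lem:lb1}}\label{app:lb1}

Let $\hat m=m(48\theta)\ge m(\theta)/48$.
If $\theta\ge1$ or $\hat m\le1$, the claim follows from Lemmas \ref{lem:speed} and \ref{lem:m}(a).
Assume otherwise.

Call $t$ bad if the average of $(s-1)^+$ over some window ending at $t$ exceeds $48\theta$.
By the one-sided Hardy--Littlewood inequality, the bad times in $[0,T]$ have measure at most $(48\theta)^{-1}\int_0^T(s-1)^+dt$ on each path.
Thus $\av{\text{bad}}\le1/24$.

At any other time, the jobs present form a removal set for the constant speed $1+48\theta$.
Then $Q(t)$ is at least the number of jobs in the SRPT queue with that speed and the same arrivals.
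The limit $N$ of that number has $\E N=\hat m$ and $\E N^2\le3\hat m^2$.
The Paley--Zygmund inequality gives $\Pr\{N\ge\hat m/2\}\ge1/12$.
Therefore $\av{Q\ge\hat m/2}\ge1/24$, and $\Qb\ge\hat m/48$. \done

\subsection{Proof of Lemma \ref{lem:lb2}}\label{app:lb2}

Fix $k$.
Write $W=W_k$ and $f_k=2^{-k-1}\theta$, and define
\[
F(w)=f_k+\av{\max(y,\theta);\,W<w},\qquad w\ge0 .
\]
We first bound the growth of $F$.
Let $P(z)=\min(1,e^{-\gamma(z-w)})$.
The bounded process $\int_{W(t)}^\infty P(z)\,dz$ has average drift zero.
Service contributes at least $\av{(1-y)P(W)}-f_k$ to this drift, because the other jobs receive average rate $f_k$.
Arrivals decrease the process at mean rate at most $1$ when $W<w$, and at most $(1-\phi(\gamma))P(W)$ when $W\ge w$.
Hence
\begin{equation}\label{eq:drift}
\av{(\phi(\gamma)-y)P(W);\,W\ge w}\le f_k+\av{y;\,W<w}\le F(w).
\end{equation}

Let $0<\beta\le b_j$.
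Take $\gamma=2/\beta$ and put $\vartheta=\phi(1/\beta)\ge\theta_j$.
Then $\max(y,\theta)\le\vartheta+y1\{y>\theta_j\}$.
Lemma \ref{lem:basic}(b) gives $\phi(\gamma)-\vartheta\ge\vartheta\beta/(8a)$.
So \eqref{eq:drift} and Lemma \ref{lem:speed} imply, for $h\ge0$,
\[
\vartheta\av{w\le W<w+h}\le\frac{8a}{\beta}e^{2h/\beta}\big(F(w)+2^{1-j}\theta\big).
\]
It follows that
\begin{equation}\label{eq:step}
F(w+h)\le\frac{9a}{\beta}e^{2h/\beta}\big(F(w)+2^{1-j}\theta\big).
\end{equation}

Now fix $i\le k$.
Group the indices $j\in(i,k]$ with $b_j>0$ by the integer $d\ge0$ for which $2^{-d-1}a<b_j\le2^{-d}a$.
Each nonempty group is an interval $(j_1,j_2]$.
For this group take
\[
\beta=2^{-d-1}a,\qquad h=\frac\beta4\,(j_2-j_1-d-6)^+ .
\]
If $F(w)\le2^{-j_2}\theta$, then $F(w+h)\le2^{-j_1}\theta$.
This is trivial for $h=0$, and otherwise follows from \eqref{eq:step} with $j=j_2$.
Start from $F(0)=f_k$ and pass through the groups in decreasing order of index.
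The sum of the steps $h$ is at least
\[
\frac18\Big(B_k-B_i-a\sum_{d\ge0}(d+6)2^{-d}\Big)\ge\frac{B_k-(i+15)a}{8},
\]
where we used $B_i\le(i+1)a$.
Since $F(w)\ge\theta\av{W<w}$, we obtain
\begin{equation}\label{eq:onek}
\av{8W_k<B_k-(i+15)a}\le2^{-i}.
\end{equation}
For $i>k$ the event is empty, so \eqref{eq:onek} holds for all $i\ge0$.

For each of the finitely many $n\ge0$ with $2^na\le B_\infty$, apply \eqref{eq:onek} to the first $k$ with $B_k\ge2^na$, and with $i+n+1$ in place of $i$.
The exceptional events have total frequency at most $2^{-i}$.
Outside them, suppose that $2^na\le B_k<2^{n+1}a$.
Since $W_k$ is non-decreasing in $k$ and $n\le2^{n-1}$,
\[
8W_k\ge(2^n-n-i-16)a\ge B_k/4-(i+16)a .
\]
The case $B_k<a$ is trivial.
This proves \eqref{eq:allk}.

Take $i=1$.
On the event in \eqref{eq:allk}, we get a reserve from $32$ copies of the original size of each job present and $\lceil68a/x_0\rceil$ copies of $x_0$.
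By Lemma \ref{lem:basic}(c), $R\le32Q(t)+206\,m(\theta)$ with frequency at least $1/2$.
The last claim follows. \done

\subsection{Proof of Lemma \ref{lem:ub}}\label{app:ub}

Lemmas \ref{lem:m}(b) and \ref{lem:basic}(c) give
\begin{equation}\label{eq:A}
2b(\theta)\le A\le Cm(\theta)x(\eps).
\end{equation}
Hence $\beta_j$ is non-increasing, $\beta_j\ge2^{-j}A$, and $|\beta'|\le1/128$.
Summing $\beta_j\le2b_j+\beta_{j-1}/2$ gives
\begin{equation}\label{eq:z}
z_k\le256(A+B_k)\quad(0\le k\le\infty),\qquad z_{j+1}-z_j\le64A .
\end{equation}
We also use $\phi_0(\gamma)\le\eps+\gamma v/2$ and $v\le\eps A$.

\paragraph{Step 1: the counter.}
Let $\Psi(z)=\exp\int_0^z dw/(4\beta(w))$ and $\omega=v/A^2$.
Then $(\log\Psi')'\le1/(2\beta)$.
Since $\beta$ is non-increasing, $\Psi'(z-w)\ge\Psi'(z)e^{-w/(2\beta(z))}$ for $w\ge0$.
Integrating over the jumps, the generator $\mathcal L$ of $Z$ satisfies
\[
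\mathcal L\Psi(z)\le\frac{\Psi(z)}{4\beta(z)}\Big[\sigma(z)-1+\phi_0\Big(\frac1{2\beta(z)}\Big)\Big].
\]
For $z\ge0$, the identity in \eqref{eq:chi} shows that the right side equals
\[
-\frac{\Psi(z)}4\int_\eps^1\frac{(1-e^{-x(f)/(2\beta(z))})^2}{x(f)}\,df\le-\frac{\omega}{36}\Psi(z).
\]
Here we used $\beta(z)\le A$, and $1-e^{-x/(2A)}\ge x/(3A)$ for $x\le A$.
For $z<0$ we have $\Psi\le1$, and the right side is at most $5\omega/16$.
So $\mathcal L\Psi\le-\omega\Psi/36+\omega/2$ everywhere.

Note that $\Psi(z_j)\ge e^{16j}$.
Stopping at the levels $z_j$ shows that $Z$ never reaches $z_\infty$, and that $\E\Psi(Z(t))\le18$ for all $t$.
The maximal inequality for non-negative supermartingales then gives
\begin{equation}\label{eq:up}
\Pr\{Z>z_j\text{ somewhere in a given interval of length }u\}\le(18+\omega u)e^{-16j}.
\end{equation}
In the other direction, $-Z(t)$ is at most the workload of a queue of small jobs with speed $1-\eps+v/A$.
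Since $e^w-1\le w+w^2$ on $[0,1]$, the exponential martingale with parameter $1/A$ gives
\begin{equation}\label{eq:down}
\Pr\{Z(t)<-w\}\le e^{-w/A}.
\end{equation}

Fix $t$ and put $\tau=A/\eps\le1/\omega$.
Let $J$ be the least integer $j\ge1$ such that $Z(t)\ge-64jA$ and, for every $i\ge0$, $Z\le z_{j+i}$ throughout $[(t-2^i\tau)^+,t]$.
By \eqref{eq:up} and \eqref{eq:down}, $\Pr\{J>j\}\le C2^{-20j}$.

The small work arriving in the window of length $u$ is
\[
\int_{t-u}^t\sigma(Z)+\Delta(u),\qquad\text{where }\Delta(u)=Z(t-u)-Z(t).
\]
By \eqref{eq:z},
\begin{equation}\label{eq:Delta0}
\Delta(u)\le z_i+128JA\qquad\text{for }u\le2^i\tau .
\end{equation}
Take the least such $i\ge0$.
If $i>k$, then $z_i\le z_k+64(i-k)A$ and $2^{-k}\eps u\ge2^{i-k-1}A$.
Therefore, for all $k\ge0$ and all windows,
\begin{equation}\label{eq:Delta}
\Delta(u)\le z_k+CJA+2^{-k}\eps u .
\end{equation}

\paragraph{Step 2: the tiers.}
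Let $K(t)$ be the remaining size of the keeper of tier $l$, and let $\Pi(r)=(\mu_l(r)/\rho_l)^{20}$.
The right derivative $\mu_l'(r)$ is the arrival rate of tier jobs larger than $r$.
If $r_u$ solves $\dot r_u=\mu_l(r_u)/20$ with $r_0=r>0$, then
\[
\Pr\{K(t)\le r\}=\Pi(r_t)\exp\Big(-\int_0^t\mu_l'(r_u)\,du\Big)=\Pi(r).
\]
So $K$ is a stationary Markov process, and $\Pr\{\mu_l(K)\le w\rho_l\}=w^{20}$ for $0<w<1$.

Let $G_l(u)=\int_{t-u}^tg_l$ and $\Xi_l=\max(1,\sup_u\rho_lu/G_l(u))$.
By the maximal ergodic inequality, with probability at least $1-2w^{20}$, the times at which $\mu_l(K)\le w\rho_l$ fill at most half of every window.
Hence
\begin{equation}\label{eq:Xi}
\Pr\{\Xi_l>40/w\}\le2w^{20}.
\end{equation}

The job sent to the last-come first-served queue is never larger than the job that has just arrived.
That queue is therefore dominated, in work and in number, by an M/G/1 queue with the same discipline and load $1/2$, whose mean number is at most one.
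Call a tier job \emph{finished} if it has left the simulated system.
The mean number of unfinished jobs in a tier is then at most two.

\paragraph{Step 3: the cost.}
We have $0\le\hat s\le1+3\eps\le s_{\max}$.
The counter and the simulated workloads are tight over time, so $T^{-1}\int_0^T\hat s\to1$ in probability and in mean.
As $c$ is non-decreasing, it suffices to show that $\E\Lambda(1-\hat s(t))\le V$.

For $\gamma\ge1/b(\theta)$, Lemma \ref{lem:basic}(b) gives
\[
\phi_0(\gamma/2)-\phi(\gamma/2)\le\eps\min\Big(1,\frac2{\gamma x_0}\Big)\le\frac{4\eps}{2+\gamma x_0}\le\phi(\gamma)-\phi(\gamma/2).
\]
Since $\beta_j\ge2b_j$, it follows that $\phi_0(1/\beta_j)\le\theta_j$.
This is trivial if $b_j=0$.

If $z_{j-1}<Z\le z_j$, then $-3\eps\le1-\hat s\le\min(\theta_j,2^{j+1}\eps)$.
By convexity, Lemma \ref{lem:basic}(a) and the definition of $\theta_j$, we get $\Lambda(1-\hat s)\le2\cdot4^jV/256\le8\Psi(Z)V/256$.
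If $Z\le0$, then $\Lambda(1-\hat s)\le3V/256$.
The mean is at most $(3+8\cdot18)V/256<V$.

\paragraph{Step 4: removing small jobs.}
We now build a removal set at time $t$ for the speed $\hat s$.
In this step we remove at most $Cm(\theta)$ small jobs on average, so that in every window
\begin{equation}\label{eq:small}
\text{the small work that is kept is at most }\int_{t-u}^t\sigma(Z)+G_1(u).
\end{equation}
Let $n$ be the least integer with $n\ge J$ and $2^n\ge\Xi_1$, and put $\delta=2^{-n-1}\eps$.
Since $\rho_1\ge\eps/2$, we have $G_1(u)\ge\delta u$.
By \eqref{eq:Delta} with $k=n+2$,
\[
\Delta(u)\le h+\delta u/2,\qquad h=CnA .
\]
So \eqref{eq:small} holds without any removal when $u\ge2h/\delta$.
The remaining windows have $u\le2^{2n+n_0}\tau$ for an absolute integer $n_0$.
Throughout such a window $Z\le z_{3n+n_0}$, and hence $\sigma(Z)\ge1-\bar y$, where
\[
\bar\beta=2^{-3n-n_0}A,\qquad \bar y=\phi_0(1/\bar\beta)\le C8^n\eps .
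\]

Let $f=\max(\eps,\bar y-\delta/2)$.
From the ranks above $f$, take out a smallest removal set for the constant speed $1-f+\delta/2\le1-\bar y+\delta$.
From the ranks in $(\eps,f]$, take out the $\lceil h/x(f)\rceil$ most recent jobs, or all of them if there are fewer.
If a window contains a kept job of the second kind, then work at least $h$ has been removed from it.
If it contains none, its kept small work is at most $(1-\bar y+\delta)u$.
In both cases \eqref{eq:small} holds.

We count these jobs, first for a fixed value of $n$.
By Lemma \ref{lem:m}(c), the number of the first kind has $L^2$ norm at most $C16^nm(\theta)$.
Jobs of the second kind exist only if $f=\bar y-\delta/2$.
In that case $\bar y\le f+v(f)/(2\bar\beta)$, so Lemma \ref{lem:m}(b) gives
\[
\bar\beta\le v(f)/\delta\le C16^nm(\theta)x(f).
\]
Thus $h/x(f)\le C2^{8n}m(\theta)$.
By Step 1 and \eqref{eq:Xi}, the value $n$ occurs with probability at most $C2^{-20n}$.
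By the Cauchy--Schwarz inequality, the mean number removed is at most $Cm(\theta)\sum_n2^{8n-10n}$.

\paragraph{Step 5: removing tier jobs.}
Write $\hat x_k=x(2^{-k}\eps)\ge x_k$ and $\hat B_k=A+B_k$.
For $l<L$, apply \eqref{eq:Delta} with $k=k_{l+1}+1+\lceil\log_2\Xi_{l+1}\rceil$.
For $l=L$, use \eqref{eq:Delta0} and put $G_{L+1}=0$.
With \eqref{eq:z} and \eqref{eq:Xi}, we obtain random variables $D_l$ such that
\[
\Delta(u)\le D_l+G_{l+1}(u)\ \text{ in every window},\qquad \E D_l\le C\hat B_{k_{l+1}} .
\]
From tier $l$ remove all unfinished jobs and the $\lceil D_l/\hat x_{k_l}\rceil$ most recent finished jobs, or all of them if there are fewer.
The finished jobs of tier $l$ that arrived in a window have total size at most $G_l(u)$.
If one of them is kept, then the kept work of the tier in that window is at most $G_l(u)-D_l$.

Fix a window.
If it contains no kept tier job, then \eqref{eq:small} bounds its kept work by $\int\hat s$.
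Otherwise let $l$ be the largest index of a tier with a kept job in it.
Tiers $l$ and $l+1$ then leave spare capacity at least $D_l+G_{l+1}(u)\ge\Delta(u)$, and the same bound follows.
We have built a removal set.
Lemma \ref{lem:removal} gives
\begin{equation}\label{eq:count}
\E Q(t)\le Cm(\theta)+C\sum_{l=1}^L\Big(1+\frac{\hat B_{k_{l+1}}}{\hat x_{k_l}}\Big).
\end{equation}

\paragraph{Step 6: choice of tiers.}
Let $k_{l+1}$ be the least $k$ with $\hat B_k>2\hat B_{k_l}+\hat x_{k_l}$, and stop with $L=l$ if there is none.
Since $b_k\le A$, we have $\hat B_{k_{l+1}}\le3\hat B_{k_l}+\hat x_{k_l}$.

Add $\lceil A/\hat x_0\rceil$ copies of $\hat x_0$ to a smallest reserve.
By \eqref{eq:A}, the result has $\hat R\le R+Cm(\theta)$ elements.
Lay them end to end from zero, as intervals closed on the right, in increasing order of length.
Every interval that meets $(0,\hat B_k]$ has length at most $\hat x_k$.
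The points $\hat B_{k_l}$ therefore lie in different intervals, so $L\le\hat R$.
The sets $(\hat B_{k_l}/2,\hat B_{k_l}]$ are disjoint.
Integrating the reciprocal of the interval length over them gives $\sum_l\hat B_{k_l}/(2\hat x_{k_l})\le\hat R$.
So the sum in \eqref{eq:count} is at most $8\hat R$. \done

\subsection{Proofs of Propositions \ref{prop:cc} and \ref{prop:flat}}\label{app:cases}

In all three cases $\theta<1$ for small $V$.
Let $p_0$ be a subgradient of $c$ at $1$, and let $\Lambda_0(y)=c(1-y)-c(1)+p_0y\ge0$.
Since $0\le\Lambda_0(\theta)\le2V$,
\begin{equation}\label{eq:L0}
|\Lambda(y)-\Lambda_0(y)|\le V|y|/\theta .
\end{equation}

For CORNER, $\theta\asymp V$.
Then \eqref{eq:L0} gives $\theta_k=1$ for $k\ge C$.
For CURVED, $\theta\asymp\sqrt V$ and $\Lambda_0(y)\le Cy^2$.
Then $\theta_k\ge\min(1,2^k\theta/C)$.
By concavity of $\phi$, the product $yb(y)$ is non-increasing, so $b_k\le C2^{-k}b(\theta)$.
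In both cases $B_\infty\le Cb(\theta)$, and so $R\le\lceil B_\infty/x_0\rceil\le Cm(\theta)$.
These constants depend only on $c$.
Theorem \ref{thm:main} and Lemma \ref{lem:m}(a) give Proposition \ref{prop:cc}.

For FLAT, $\theta$ is bounded away from zero, so $m(\theta)$, $a$ and $A$ are of order one.
There is $y_1<1$ with $y_1>0$ and $\Lambda_0(y_1)>0$.
By \eqref{eq:L0}, $\theta_k<y_1$ for $k\le\log_2(1/V)-C$, and $\theta_k=1$ for $k\ge\log_2(1/V)+C$.
Therefore
\begin{equation}\label{eq:flat}
B_k\asymp\min(k+1,\ell),\qquad k(w)+1\asymp w+1\quad\text{for }0\le w<B_\infty .
\end{equation}
Any fixed number of steps of \eqref{eq:greedy} thus stays bounded as $V\downarrow0$, while $B_\infty\to\infty$.
Hence $R\to\infty$.
For bounded sizes $x_k\asymp1$, and $R\asymp\ell$.
For Weibull sizes $x_k\asymp(k+1)^{1/\kappa}$, so a step of \eqref{eq:greedy} from $w$ has length of order $(w+1)^{1/\kappa}$.
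For $\kappa\ge1$ this gives $R\asymp\int_1^\ell w^{-1/\kappa}dw$. \done

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\paragraph{Iteration counts.}
Fix $C\ge1$.
By regular variation there is $M\ge C^2$ with $C^2H(Mw)\le MH(w)$ for large $w$.
So the orbit of the map $CH$ from $C\ell$ stays within a factor $M$ of the orbit of $H/C$ from $\ell/C$, until both are bounded.
The orbit of $H$ from $\ell$ lies between them, and each map at least halves large numbers.
All three orbits therefore fall below any sufficiently large constant in $H^*(\ell)+\mathcal O(1)$ steps.

\paragraph{Lower bound.}
H\"older's inequality gives $\bar\rho(r)\le Ce^{-H(r)\delta/(1+\delta)}$.
Since $\bar\rho(x_k/2)>2^{-k-1}\theta$, regular variation gives $H(64x_k)\le C(k+1)$.

Consider a time at which the event in \eqref{eq:allk} holds.
Let $r_1\le\dots\le r_Q$ be the original sizes of the jobs present, and put $w_n=4(i+16)a+32(r_1+\dots+r_n)$.
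If $w_n<B_\infty$, then $W_{k(w_n)}>r_1+\dots+r_n$.
So $n<Q$ and $r_{n+1}\le x_{k(w_n)}$.
By \eqref{eq:flat},
\[
H(w_{n+1})\le\max\big(H(2w_n),H(64x_{k(w_n)})\big)\le Cw_n .
\]
Some $w_n$ with $n\le Q$ is at least $B_\infty\ge\ell/C$.
Thus at most $Q$ iterations of $H/C$ bring $\ell/C$ down to at most $w_0\le C(i+1)$.
It follows that $Q\ge H^*(\ell)-C\log(i+2)$ with frequency at least $1-2^{-i}$.
Summing over $i$ gives $\Qb\ge H^*(\ell)-C$.

\paragraph{Upper bound.}
Use the policy of Section \ref{sec:policy} with a single tier.
Steps 1 to 4 of Appendix \ref{app:ub} apply, so the cost constraint holds.
As there, remove small jobs and all unfinished tier jobs.
Their mean number is $\mathcal O(1)$.
By \eqref{eq:z}, \eqref{eq:Delta0} and \eqref{eq:flat}, there is a constant $C_1$ with
\[
\Delta(u)\le C_1\big(J+\min(\ell,\log(2+u))\big).
\]
Put $r_0=C_1\ell$ and $r_{n+1}=2C_1H(r_n)$.
Choose a constant $\bar r\ge x(\eps)$ above which this map at least halves its argument.
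Let $n^*$ be the first $n$ with $r_n\le\bar r$.
Then $n^*=H^*(\ell)+\mathcal O(1)$.

For each $n<n^*$, remove the most recent finished job of size above $r_n$.
Let $u_n$ be its age, with $u_n=t$ if there is no such job.
Define
\[
D=C_1J+\bar r+\sum_{n<n^*}\big(C_1\log(2+u_n)-r_{n+1}\big)^+ .
\]
In every window, $\Delta(u)$ is at most $D$ plus the work just removed from that window.
Indeed, if $u>u_0$, the window contains a removed job larger than $r_0$.
Otherwise take the largest $n<n^*$ with $u\le u_n$.
Then $\Delta(u)\le D-\bar r+r_{n+1}$, and either $r_{n+1}\le\bar r$ or the window contains a removed job larger than $r_{n+1}$.

Finally remove the $\lceil D/x(\eps)\rceil$ most recent of the other finished jobs.
A window that contains a kept tier job now has kept tier work at most $G_1(u)-\Delta(u)$.
The other windows are covered by \eqref{eq:small}.
We have a removal set, so $\E Q(t)\le n^*+C+C\,\E D$.

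It remains to bound $\E D$.
Let $U$ be the number of unfinished jobs, and let $\lambda_n=\lambda e^{-H(r_n)}$.
If $\lambda_nu_n>q$, then a Poisson count with mean $q$ is at most $U$.
Since $\E U\le2$, the inequalities of Markov and Chebyshev give $\Pr\{\lambda_nu_n>q\}\le8/q$.
Hence the $n$th term of the sum in $D$ has mean at most $Ce^{-H(r_n)}\le C/r_n$.
As $r_{n+1}\le r_n/2$, these bounds have a bounded sum.

\paragraph{The examples.}
For $H(r)=r^\kappa$, each iteration multiplies $\log r$ by $\kappa$, which gives the Weibull formula.
For Pareto and lognormal sizes, $H(r)\ge\log r$ and $H(r^3)\le(\log r)^3$ for large $r$.
The orbit of $H$ thus lies between the orbit of $\log$ and its cube, and $H^*(\ell)=\log^*(1/V)+\mathcal O(1)$. \done

\subsection{Proof of Proposition \ref{prop:future}}\label{app:future}

The lower bound is Lemma \ref{lem:lb1}.
For the upper bound we may assume $\theta<1$.
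We use a single tier, and replace the counter by one built from a Lipschitz minorant (see \cite{ae} for these minorants).

Let $X(t)$ be the small work that has arrived by time $t$, minus $(1-\eps)t$.
Let $d=\phi_0(1/A)-\eps$.
By concavity of $\chi$, $v/(eA)\le d\le v/(2A)$.
Define
\[
Y(t)=\inf_{t'\ge0}\big(X(t')+d|t-t'|\big),\qquad Z=Y-X\le0,
\]
and use the speed $1-\eps+Y'(t)$ in place of $\sigma(Z(t))$.
It lies between $1-\phi_0(1/A)$ and $1$.

Exponential martingales, with parameter $1/A$ for $t'>t$ and $1/(3A)$ for $t'<t$, give $\Pr\{Z(t)<-w\}\le2e^{-w/(3A)}$.
The total speed thus has time average one and stays within $3\eps$ of one.
By Lemma \ref{lem:basic}(a), the cost constraint holds.

Let $J$ be the least positive integer with $Z(t)\ge-64JA$.
Then $\Pr\{J>j\}\le C2^{-20j}$, and $\Delta(u)\le64JA$ in every window.
Steps 4 and 5 of Appendix \ref{app:ub} apply with $D_1=64JA$.
They give $\E Q(t)\le Cm(\theta)+CA/x(\eps)$, which is at most $Cm(\theta)$ by \eqref{eq:A}. \done

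\end{document}
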